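# Negative Selection on Strings by Reachability: A Short Proof of Efficient Training and Linear-Time Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elberfeld and Textor showed that negative selection with $r$-chunk or $r$-contiguous detectors on a training set $S\subseteq\Sigma^\ell$ can be simulated by an automaton that is built in time $O(|S|\ell r|\Sigma|)$ and classifies a string in time $O(\ell)$. We give a short, self-contained proof. Instead of compressing the substrings that occur in detectors, we list those that do not. There are only $O(|S|r)$ of them per position, each is a rotation of a substring of the training data, and they serve directly as the states of the classifier. One construction handles both detector types. It always yields an ordinary finite automaton, which for $r$-contiguous detectors previously cost another factor of $r$.

*Key words:* negative selection, $r$-chunk detectors, $r$-contiguous detectors, finite automata, butterfly graph

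## 1. Introduction

The immune system learns to recognize intruders from harmless examples alone: young T cells that react to the body's own proteins are eliminated, so a reaction by a survivor signals something foreign. Forrest et al. [7] turned this principle into a classifier for strings. From a family of patterns, called *detectors*, one discards all that match a string in a given *self-set* $S$. A new string is *nonself* if a remaining detector matches it, and *self* otherwise. Exponentially many detectors may remain, so the algorithmic task is to obtain their verdict without listing them.

### 1.1. Contribution of This Paper

We reprove the main result of Elberfeld and Textor [5] in a slightly stronger form: *for both $r$-chunk and $r$-contiguous detectors, a deterministic finite automaton that recognizes the nonself strings can be built in time $O(|S|\ell r|\Sigma|)$* (Theorems 3.1 and 4.1, Table 1).

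For contiguous detectors, the proof in [5] builds prefix trees of absent substrings, trims them in both directions, weaves them into an acyclic graph, and adds failure links with numerical outputs that track the lengths of partial matches. Each stage has its own invariant.

Here strings are paths in a layered graph, and detectors are the paths that avoid those of $S$. The classifier is the subgraph of nodes that no detector visits, so its correctness is immediate. Its efficiency rests on two observations. If substrings are kept in a circular buffer, all these nodes carry buffer contents already seen in $S$. Moreover, a double count shows that each layer has few such nodes. No compressed detector set, failure links or match lengths are needed.

| detectors | source | classifier | training | classification |
|---|---|---|---|---|
| chunk | [5, Theorem 3.1] | finite automaton | $\lvert S\rvert\ell r\lvert\Sigma\rvert$ | $\ell$ |
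| contiguous | [5, Theorem 4.6] | Mealy automaton and counter | $\lvert S\rvert\ell r\lvert\Sigma\rvert$ | $\ell$ |
| contiguous | [5, Corollary 4.7] | finite automaton | $\lvert S\rvert\ell r^2\lvert\Sigma\rvert$ | $\ell$ |
| both | present paper | finite automaton | $\lvert S\rvert\ell r\lvert\Sigma\rvert$ | $\ell$ |

Table 1: Asymptotic worst-case runtimes.

### 1.2. Related Work on String-Based Negative Selection

Contiguous detectors were used in [7], and chunk detectors were introduced in [2]. D'haeseleer, Forrest and Helman [3] computed left and right completions of substrings to detectors by dynamic programming over all strings of length $r$. Our recurrence (2) is a Boolean, complemented form of theirs, and the trimming in [5] has the same purpose. Esponda, Forrest and Helman [6] described the self strings for chunk detectors as the paths through overlapping substrings of $S$, the *crossover closure*. Section 3 implements that description.

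The first polynomial-time algorithms appeared in [4]. After [5], automata were used to represent detector sets for general matching rules [12] and with weights [11]. That approach evaluates a test string by intersecting automata and does not by itself give classification in time $O(\ell)$. We know of no later, simpler proof of the bounds in [5].

Our tools are classical. The layered graph is a repeated butterfly network [9], and counting paths through a node is a standard argument for such networks; see [9], and [10] for butterflies with faulty nodes. Naming strings by sorted pairs of names follows Karp, Miller and Rosenberg [8].

### 1.3. Organization of This Paper

Section 2 fixes notation and defines the graph. Section 3 builds a classifier from lists of its nodes, which settles the chunk case. Section 4 supplies the lists for the contiguous case.

## 2. Preliminaries

### 2.1. Strings, Prefix Trees, and Automata

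Fix a finite alphabet $\Sigma$, integers $1\le r\le\ell$, and a nonempty set $S\subseteq\Sigma^\ell$. Put $n=\ell-r+1$. We write $x[i]$ for the $i$th symbol of $x$ and $x[i\ldots j]$ for $x[i]\cdots x[j]$, which is the empty string $\varepsilon$ if $j<i$.

The *prefix tree* of a set of strings has their prefixes as nodes, with an edge labeled $\sigma$ from $u$ to $u\sigma$. For $t$ strings of length at most $r$ it can be built in time $O(tr|\Sigma|)$. Finite automata are deterministic and stored as transition tables, so reading $\ell$ symbols takes time $O(\ell)$. The language accepted by $M$ is $L(M)$. Operations on symbols, pointers and array indices take constant time.

### 2.2. Detectors and Self-Nonself-Discrimination

**Definition 2.1.** An *$r$-chunk detector* is a pair $(d,i)\in\Sigma^r\times\{1,\dots,n\}$. It *matches* $x\in\Sigma^\ell$ if $x[i\ldots i+r-1]=d$.

**Definition 2.2.** An *$r$-contiguous detector* $d\in\Sigma^\ell$ *matches* $x\in\Sigma^\ell$ if $x[i\ldots i+r-1]=d[i\ldots i+r-1]$ for some $i\in\{1,\dots,n\}$.

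Let $\text{CHUNK}(S,r)$ and $\text{CONT}(S,r)$ consist of the detectors of each type that match no member of $S$. The strings in $\Sigma^\ell$ matched by at least one of them form $\text{CHUNK-NONSELF}(S,r)$ and $\text{CONT-NONSELF}(S,r)$, respectively.

### 2.3. Frames and the Frame Graph

Write $x\in\Sigma^\ell$ symbol by symbol into a circular buffer with cells $1,\dots,r$, putting $x[j]$ into cell $j$. *Cell numbers are always read modulo $r$.* For $1\le i\le n$, the *frame* $x\langle i\rangle\in\Sigma^r$ is the content of the buffer after $i+r-1$ symbols. For example, if $r=3$, the frames of $abcde$ are $abc$, $dbc$, $dec$.

The frame $x\langle i\rangle$ is $x[i\ldots i+r-1]$ rotated by an amount that depends only on $i$. Thus two strings agree in positions $i,\dots,i+r-1$ exactly if their $i$th frames are equal. If $p[k\leftarrow\sigma]$ denotes $p$ with cell $k$ overwritten by $\sigma$, then

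$$x\langle 1\rangle=x[1\ldots r],\qquad x\langle i+1\rangle=x\langle i\rangle\big[i\leftarrow x[i+r]\big].\tag{1}$$

The *frame graph* has layers $1,\dots,n$. Layer $i$ consists of the nodes $(i,p)$ with $p\in\Sigma^r$. For $i<n$ and $\sigma\in\Sigma$, an edge labeled $\sigma$ leads from $(i,p)$ to $(i+1,p[i\leftarrow\sigma])$. By (1), mapping a string to its sequence of frames is a bijection from $\Sigma^\ell$ to the paths from layer $1$ to layer $n$. We never construct the whole graph.

Finally, let $S_i=\{s\langle i\rangle\mid s\in S\}$ and $P=S_1\cup\dots\cup S_n$. Then $|P|\le|S|\ell$.

## 3. Negative Selection with Chunk Detectors

**Theorem 3.1.** *From $S$ and $r$, a finite automaton $M$ with $L(M)\cap\Sigma^\ell=\text{CHUNK-NONSELF}(S,r)$ can be computed in time $O(|S|\ell r|\Sigma|)$.*

The proof uses two lemmas, which also serve in the next section. The first lets us follow an edge between frames of $P$ in constant time.

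**Lemma 3.2.** *In time $O(|S|\ell r|\Sigma|)$ one can number the elements of $P$, find the number of every frame $s\langle i\rangle$ with $s\in S$, and fill a table that, for $p\in P$, $1\le k\le r$ and $\sigma\in\Sigma$, gives the number of $p[k\leftarrow\sigma]$ or reports that this string is not in $P$.*

*Proof.* Insert all frames $s\langle i\rangle$ into one prefix tree and their reversals into another. Numbering the leaves of the first tree numbers $P$.

Give each pair $(p,k)$ a key consisting of the node of $p[1\ldots k-1]$ in the first tree and the node of the reversal of $p[k+1\ldots r]$ in the second. One walk down each tree yields all $r$ keys for $p$. There are $O(|S|\ell r)$ pairs and tree nodes, so two rounds of bucket sort group the pairs by key in time $O(|S|\ell r)$.

Pairs $(p,k)$ and $(p',k')$ share a group exactly if $k=k'$ and $p,p'$ agree outside cell $k$. In particular, a group has at most $|\Sigma|$ members. For all $(p,k)$ and $(p',k)$ in a common group, including $p=p'$, enter $p'$ as the value of $p[k\leftarrow p'[k]]$. All other entries are "not in $P$". □

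From now on, subsets of $P$ are lists of numbers. We keep one scratch array indexed by $P$, in which a list $X$ can be marked, and later unmarked, in time $O(|X|)$. While it is marked, looking up an element in $X$ takes constant time. In particular, unions take linear time.

**Lemma 3.3.** *Given the table and sets $W_1,\dots,W_n\subseteq P$ of size $O(|S|r)$ each, one can build in time $O(|S|\ell r|\Sigma|)$ a finite automaton that accepts $m\in\Sigma^\ell$ exactly if $m\langle i\rangle\notin W_i$ for some $i$.*

*Proof.* Take the subgraph of the frame graph induced by the nodes $(i,p)$ with $p\in W_i$. Put the prefix tree of $W_1$ in front of it, identifying each leaf $p$ with $(1,p)$, and let the root be the initial state. Add a single accepting state with a loop for every symbol, and direct all missing transitions to it.

By (1), after $i+r-1$ symbols of $m$ the automaton is in state $(i,m\langle i\rangle)$ if $m\langle j\rangle\in W_j$ for all $j\le i$, and in the accepting state otherwise. There are at most $2+r|W_1|+\sum_i|W_i|=O(|S|\ell r)$ states. With $W_{i+1}$ marked, the table gives each transition out of layer $i$ in constant time. □

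*Proof (Theorem 3.1).* By definition, $m$ is nonself for chunk detectors exactly if $m\langle i\rangle\notin S_i$ for some $i$. Apply the lemmas with $W_i=S_i$. □

## 4. Negative Selection with Contiguous Detectors

For contiguous detectors, only the sets $W_i$ change.

**Theorem 4.1.** *From $S$ and $r$, a finite automaton $M$ with $L(M)\cap\Sigma^\ell=\text{CONT-NONSELF}(S,r)$ can be computed in time $O(|S|\ell r|\Sigma|)$.*

Call a node $(i,p)$ *blocked* if $p\in S_i$, and call a path *free* if none of its nodes is blocked. The members of $\text{CONT}(S,r)$ are then the free paths from layer $1$ to layer $n$. Define

$$\begin{aligned}
L_i&=\{p\in\Sigma^r\mid\text{no free path leads from layer $1$ to }(i,p)\},\\
R_i&=\{p\in\Sigma^r\mid\text{no free path leads from $(i,p)$ to layer }n\}.
\end{aligned}$$

A node beyond the first layer is unreachable by free paths exactly if it is blocked or all its predecessors are unreachable. The same holds in the opposite direction with successors. Both the predecessors of $(i+1,p)$ and the successors of $(i,p)$ carry the frames $p[i\leftarrow\sigma]$, $\sigma\in\Sigma$. With

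$$F_i(X)=\{p\in\Sigma^r\mid p[i\leftarrow\sigma]\in X\text{ for all }\sigma\in\Sigma\},$$

we therefore have

$$\begin{aligned}
L_1&=S_1, & L_{i+1}&=S_{i+1}\cup F_i(L_i),\\
R_n&=S_n, & R_i&=S_i\cup F_i(R_{i+1}).
\end{aligned}\tag{2}$$

Overwriting a cell with its own content changes nothing, so $F_i(X)\subseteq X$. This is the benefit of the circular buffer, because (2) now gives

$$L_i\subseteq S_1\cup\dots\cup S_i\subseteq P,\qquad R_i\subseteq S_i\cup\dots\cup S_n\subseteq P.\tag{3}$$

It remains to see that these sets are small enough for Lemma 3.3.

**Lemma 4.2.** *Each of the sets $L_i$ and $R_i$ has at most $4r|S|$ elements.*

*Proof.* Put $N=|\Sigma|^r$ and $b=r|S|$. If $N\le4b$, there is nothing to prove. Otherwise we show $|L_i|\le2b$ by induction. For $i\le r$ this follows from (3). Suppose that it holds for some $i\le n-r$.

Any $r$ consecutive steps overwrite each cell once. Hence each node $(i,p)$ is joined to each node $(i+r,p')$ by exactly one path. A node in layer $i+t$, where $1\le t\le r$, lies on $|\Sigma|^t\cdot|\Sigma|^{r-t}=N$ of these paths.

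If $p\notin L_i$ and $p'\in L_{i+r}$, the joining path meets a blocked node in one of the layers $i+1,\dots,i+r$. Otherwise it would extend a free path from layer $1$ to $(i,p)$ into one ending in $(i+r,p')$. These layers contain at most $b$ blocked nodes, so

$$(N-|L_i|)\cdot|L_{i+r}|\le bN.$$

Since $|L_i|\le2b<N/2$, we get $|L_{i+r}|\le2b$. Reversing the edges and the order of the layers gives the bound for $R_i$. □

*Proof (Theorem 4.1).* Let $W_i=L_i\cup R_i$. A free path into a node and a free path out of it concatenate to a free path. Thus $(i,p)$ lies on the path of some $d\in\text{CONT}(S,r)$ exactly if $p\notin W_i$. A detector matches $m$ exactly if their paths share a node. Hence $m$ is nonself exactly if $m\langle i\rangle\notin W_i$ for some $i$.

By (3) and Lemma 4.2, the sets $L_i$, $R_i$ and $W_i$ are subsets of $P$ of size $O(|S|r)$. We compute them by (2), as shown in Figure 1. To obtain $F_i(X)$, mark $X$ and make $|\Sigma|$ table lookups for each $p\in X$. Each of the $2(n-1)$ steps takes time $O(|S|r|\Sigma|)$, and Lemma 3.3 then yields the automaton. □

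```
Procedure CONTIGUOUS-CLASSIFIER(S, r)
    compute S_1, ..., S_n and the table of Lemma 3.2
    L_1 ← S_1;  for i = 1 to n−1 do       L_{i+1} ← S_{i+1} ∪ F_i(L_i)
    R_n ← S_n;  for i = n−1 down to 1 do  R_i ← S_i ∪ F_i(R_{i+1})
    output the automaton of Lemma 3.3 for W_i = L_i ∪ R_i
```

Figure 1: The training phase for $r$-contiguous detectors.

This completes the proof of the main result. As an example, take $\Sigma=\{a,b\}$, $S=\{aaaa,aaba\}$ and $r=2$. Then $S_1=\{aa\}$ and $S_2=S_3=\{aa,ba\}$, and (2) gives $W_1=W_2=W_3=\{aa,ba\}$. The string $baaa$ has the frames $ba,aa,aa$. It is nonself for chunk detectors and self for contiguous detectors.

Theorem 4.6 of [5] is phrased for *Mealy automata*, whose transitions output numbers. There $L(M,r)$ is the set of inputs on which some partial sum of the outputs reaches $r$. That formulation follows at once.

**Corollary 4.3.** *A Mealy automaton $M$ with outputs in $\{0,r\}$ and $L(M,r)\cap\Sigma^\ell=\text{CONT-NONSELF}(S,r)$ can be computed in time $O(|S|\ell r|\Sigma|)$.*

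*Proof.* In the automaton of Theorem 4.1, output $r$ on entering the accepting state from another state, and output $0$ otherwise. □

*Remark.* This also avoids a difficulty with the outputs in the manuscript version of [5]. In the example above, the procedure in Figure 6 of that paper outputs $1,0,1$ on the prefix $baa$ of the self string $baaa$. The sum reaches $r=2$, although the partial match that it is meant to measure has length $1$.

On the way to their classifier, Elberfeld and Textor also recognize and count the detectors themselves [5, Theorem 4.1 and Corollary 4.4]. Our proof does not need these results. For completeness we derive them separately, by the construction of Aho and Corasick [1] with positions attached.

**Proposition 4.4.** *A finite automaton accepting $\text{CONT}(S,r)$ can be computed in time $O(|S|\ell r|\Sigma|)$. With unit-cost addition, so can the number $|\text{CONT}(S,r)|$.*

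*Proof.* The states are the pairs $(j,u)$ such that $0\le j\le\ell$, $|u|\le r$, and $u$ is a suffix of $s[1\ldots j]$ for some $s\in S$. The initial state is $(0,\varepsilon)$. For $j<\ell$, let $\delta((j,u),\sigma)=(j+1,v)$, where $v$ is the longest suffix of $u\sigma$ that makes this pair a state.

Whenever $(j+1,w\sigma)$ is a state, so is $(j,w)$. By induction, reading $x[1\ldots j]$ therefore leads to the state $(j,u)$ with $u$ the longest possible suffix of $x[1\ldots j]$. So $x$ matches a member of $S$ exactly if its run meets a state with $|u|=r$. Delete these states and let the remaining ones with $j=\ell$ accept.

To compute $\delta$, build the prefix tree of $\{s[i\ldots\min(i+r-1,\ell)]\mid s\in S\}$ for each $i\le\ell+1$. The $O(|S|\ell r)$ nodes are the states. Recording the node of each $s[i\ldots j]$ during insertion provides a pointer from $(j,u)$ to $(j,u[2\ldots|u|])$. Now $\delta((j,u),\sigma)$ is the $\sigma$-child of $(j,u)$ if there is one. If not, it is $(j+1,\varepsilon)$ for empty $u$, and $\delta((j,u[2\ldots|u|]),\sigma)$ otherwise. In order of increasing $|u|$, each entry takes constant time. The automaton is acyclic, so its accepting paths can be counted with one addition per transition. □

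## 5. Conclusions

Classification with $r$-contiguous detectors is the same positionwise test as classification with $r$-chunk detectors, applied to lists of at most $8r|S|$ substrings instead of at most $|S|$. Two reachability passes compute the lists, and their entries become the states of a finite automaton. This gives training in time $O(|S|\ell r|\Sigma|)$ and classification with one table lookup per symbol. The question from [5] of whether this training time is optimal is not settled by our argument.
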